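\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Limit optimal trajectories in absorbing games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of two results of Sorin and Vigeral on discounted zero-sum absorbing games. First, with compact metric action sets and continuous data, there are nearly optimal stationary strategies under which, as the discount factor vanishes, the cumulated expected payoff becomes linear in time and the time spent in the nonabsorbing state has an explicit limit. Second, with finite action sets, the linearity holds for all nearly optimal stationary strategies. Both statements on the payoff follow from a single estimate, obtained by testing one deviation for each player.
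\end{abstract}

\maketitle

\section{Introduction}

A discounted game can be placed on the time interval $[0,1]$ by giving each stage a length equal to its weight. One may then ask how the value is earned over time when the players are patient and play almost optimally. Sorin and Vigeral \cite{SV} answered this question for absorbing games with compact action sets and continuous data: under suitable stationary strategies the value is earned at a constant rate, and the probability of being unabsorbed at time $t$ is asymptotically $(1-t)^\gamma$ for some $\gamma\in[0,+\infty]$.

Their proof solves an auxiliary limit game, establishes three estimates on its $\varepsilon$-optimal strategies, and then treats four regimes of absorption separately. Their stronger result for finite games has a different proof, which sorts the actions of each player into four orders of magnitude.

This note replaces both arguments by one observation. Call a mixed action \emph{safe} if, whatever the opponent does, absorption is on average at least as good for its user as the limit value. If two nearly optimal stationary strategies each put almost all their weight on a safe mixed action, then the payoff accumulates almost linearly, whatever the rate of absorption. In a compact game such strategies are obtained by taking a convex combination. In a finite game all nearly optimal stationary strategies are of this kind once the players are patient enough.

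Section 2 contains the definitions and discusses earlier work. The proofs are in Section 3, and Section 4 explains what separates the compact case from the finite one.

\section{Limit optimal trajectories}

An absorbing game $\Gamma$ is given by compact metric action sets $I,J$ and continuous functions $g,g^*:I\times J\to[-1,1]$ and $p^*:I\times J\to[0,1]$. Play starts in the nonabsorbing state $\omega_0$. In that state the players simultaneously choose $i$ and $j$, and Player 1, the maximizer, receives $g(i,j)$. With probability $p^*(i,j)$ the game is then absorbed and every later stage pays $g^*(i,j)$; otherwise it remains in $\omega_0$. The stationary strategies are the elements of $X=\Delta(I)$ and $Y=\Delta(J)$, which are compact metrizable in the weak topology.

For $\lambda\in(0,1)$, the discounted game $\Gamma_\lambda$ gives weight $\lambda(1-\lambda)^{m-1}$ to stage $m$, and its value is denoted by $v_\lambda$. Stage $m$ thus occupies the interval $[t_{m-1},t_m)$, where $t_m=1-(1-\lambda)^m$. We write $\|\cdot\|$ for the supremum norm.

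\begin{defi}
Let $(x,y)\in X\times Y$. The \emph{cumulated payoff} $l^{x,y}_\lambda(t)$ is the integral over $[0,t]$ of the step function equal on $[t_{m-1},t_m)$ to the expected payoff of stage $m$ under $(x,y)$. The \emph{cumulated occupation measure} $Q^{x,y}_\lambda(t)$ is defined in the same way from the probability that stage $m$ is played in $\omega_0$.
\end{defi}

\begin{defi}[\cite{SV}]
A function $l$ on $[0,1]$ is a \emph{limit optimal trajectory for the payoff} (LOTP) if, for every $\varepsilon>0$ and every sufficiently small $\lambda$, some $\varepsilon$-optimal stationary strategies $x,y$ of $\Gamma_\lambda$ satisfy $\|l^{x,y}_\lambda-l\|\le\varepsilon$. A \emph{limit optimal trajectory for the occupation measure} (LOTM) is defined likewise with $Q^{x,y}_\lambda$.

A LOTP $l$ is \emph{strong} if for every $\varepsilon>0$ there is $\delta>0$ such that $\|l^{x,y}_\lambda-l\|\le\varepsilon$ for all $\lambda<\delta$ and all $\delta$-optimal stationary strategies $x,y$ of $\Gamma_\lambda$.
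\end{defi}

Our wording of ``strong'' asks slightly more than that of \cite{SV}, where the tolerance on optimality may depend on $\lambda$. For $\gamma\in[0,+\infty)$ put
\[
Q_\gamma(t)=\int_0^t(1-u)^\gamma\,du=\frac{1-(1-t)^{1+\gamma}}{1+\gamma},
\]
and put $Q_\infty=0$, in accordance with the convention $(1-u)^\infty=0$ for $0<u<1$.

Linear payoff trajectories were first studied by Sorin, Venel and Vigeral \cite{SVV}, for one-player problems. The two results proved here are Propositions 10 and 16 of \cite{SV}, whose arXiv version we use for numbering:
\begin{itemize}
\item every absorbing game as above has the LOTP $t\mapsto tv$, where $v=\lim_{\lambda\to0} v_\lambda$, and a LOTM of the form $Q_\gamma$ (Proposition \ref{main});
\item if $I$ and $J$ are finite, this LOTP is strong (Proposition \ref{finite}).
\end{itemize}

Later work has treated finite action sets by means of Puiseux expansions. Catoni, Oliu-Barton and Ziliotto \cite{COZ} prove linearity under optimal strategies in all finite discounted stochastic games. Oliu-Barton \cite{OB} deals with finite absorbing games under general evaluations, and Ragel and Ziliotto \cite{RZ}, building on \cite{COZ}, with finite games of finite horizon. These results do not cover compact action sets, and we use none of them.

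Several ingredients below are borrowed. Perturbing a limit of discounted optimal strategies by a term of order $\lambda$ is the construction of \cite[Proposition 5]{SV}, which comes from Laraki \cite{L} and Cardaliaguet, Laraki and Sorin \cite{CLS}. Such limits were already exploited by Vrieze and Thuijsman \cite{VT}, and their safety is inequality (8) of \cite{SV}. Deviating to the limit strategy is one of the steps in \cite[Proposition 7]{SV} and in \cite[Proposition 3.1]{OB}. Lemma \ref{occ} is essentially \cite[Lemma 8]{SV}, with a shorter proof. The contribution of this note is Lemma \ref{key}: under a domination hypothesis, that deviation alone controls the whole trajectory, uniformly in the rate of absorption.

\section{Absorbing games}

We rely on one standard fact about games (\cite{Sh}; see \cite[Chapter VII]{MSZ} for compact action sets): \emph{$\Gamma_\lambda$ has a value, both players have optimal stationary strategies, and every stationary strategy admits a stationary best reply.} In particular, what a stationary strategy guarantees can be checked against stationary strategies only. The convergence of $v_\lambda$, due to Kohlberg \cite{K} and to Rosenberg and Sorin \cite{RS}, is not assumed and will be recovered.

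Extend $g$, $p^*$ and $G^*:=p^*g^*$ bilinearly to $X\times Y$; the extensions are continuous. Let $\bar g^*=G^*/p^*$ where $p^*>0$, and $\bar g^*=0$ elsewhere. Under $(x,y)$, stage $m+1$ is played in $\omega_0$ with probability $(1-p^*(x,y))^m$, and given absorption the expected payoff is $\bar g^*(x,y)$. Therefore
\begin{align}
Q^{x,y}_\lambda(t)&=\int_0^t\bigl(1-p^*(x,y)\bigr)^{m_\lambda(u)}du,
\qquad m_\lambda(u)=\Bigl\lfloor\frac{\ln(1-u)}{\ln(1-\lambda)}\Bigr\rfloor,\label{Q}\\
l^{x,y}_\lambda(t)&=Q^{x,y}_\lambda(t)\,g(x,y)+\bigl(t-Q^{x,y}_\lambda(t)\bigr)\,\bar g^*(x,y).\label{l}
\end{align}
Set $a_\lambda=(1-\lambda)/\lambda$. Summing a geometric series gives the total weight of $\omega_0$, and then the discounted payoff $r_\lambda$:
\begin{equation}\label{r}
Q^{x,y}_\lambda(1)=\frac1{1+a_\lambda p^*(x,y)},\qquad
r_\lambda(x,y):=l^{x,y}_\lambda(1)=\frac{g(x,y)+a_\lambda G^*(x,y)}{1+a_\lambda p^*(x,y)}.
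\end{equation}

\subsection{Safe pairs}

By compactness, choose discount factors $\mu_n\to0$ and optimal stationary strategies $x_n,y_n$ of $\Gamma_{\mu_n}$ such that $v_{\mu_n}$, $x_n$ and $y_n$ converge, to $v$, $\bar x$ and $\bar y$ respectively.

Subtracting $v$ from $g$ and $g^*$ subtracts $v$ from $v_\lambda$ and $tv$ from $l^{x,y}_\lambda(t)$. It changes neither $Q^{x,y}_\lambda$ nor the $\varepsilon$-optimal strategies. \emph{In all proofs we therefore assume that $v=0$.} The values of $g$ still lie in an interval of length $2$.

Call $(x,y)$ an \emph{$\varepsilon$-pair} of $\Gamma_\lambda$ if $r_\lambda(x,\cdot)\ge-\varepsilon$ on $Y$ and $r_\lambda(\cdot,y)\le\varepsilon$ on $X$. In that case $|v_\lambda|\le\varepsilon$, $|r_\lambda(x,y)|\le\varepsilon$, and $x$ and $y$ are $2\varepsilon$-optimal. By \eqref{r}, the condition on $x$ is the linear inequality
\begin{equation}\label{lin}
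g(x,\cdot)+\varepsilon+a_\lambda\,(G^*+\varepsilon p^*)(x,\cdot)\ge0\quad\text{on }Y.
\end{equation}
The condition on $y$ is dual, that is, obtained by exchanging the players and changing the sign of the payoffs.

Call $(x^0,y^0)$ \emph{safe} if $G^*(x^0,\cdot)\ge0$ on $Y$ and $G^*(\cdot,y^0)\le0$ on $X$. Dividing \eqref{lin} and its dual by $a_\lambda$ and passing to the limit shows that
\begin{equation}\label{safe}
\text{any limit of $\varepsilon$-pairs of $\Gamma_\lambda$, as $(\varepsilon,\lambda)\to(0,0)$, is safe.}
\end{equation}
Since $(x_n,y_n)$ is a $|v_{\mu_n}|$-pair of $\Gamma_{\mu_n}$, the pair $(\bar x,\bar y)$ is safe.

\begin{lem}\label{key}
Let $0<\varepsilon\le1/2$, let $(x,y)$ be an $\varepsilon$-pair of $\Gamma_\lambda$, and let $(x^0,y^0)$ be safe. If
\[
x\ge(1-\varepsilon)x^0\quad\text{and}\quad y\ge(1-\varepsilon)y^0
\]
as measures, then $\|l^{x,y}_\lambda\|\le9\varepsilon$.
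\end{lem}

\begin{proof}
Let $\theta=Q^{x,y}_\lambda(1)$. Since $y=(1-\varepsilon)y^0+\varepsilon y'$ for some $y'\in Y$,
\[
p^*(x,y^0)\le2p^*(x,y)\qquad\text{and}\qquad g(x,y)\ge g(x,y^0)-2\varepsilon .
\]
Evaluate \eqref{lin} at $y^0$. As $G^*(x,y^0)\le0$, we get
\[
g(x,y^0)\ge-\varepsilon\bigl(1+a_\lambda p^*(x,y^0)\bigr)\ge-2\varepsilon/\theta .
\]
Hence $\theta g(x,y)\ge-4\varepsilon$, and together with the dual inequality, $\theta|g(x,y)|\le4\varepsilon$. The sum $\theta g(x,y)+(1-\theta)\bar g^*(x,y)$ is $r_\lambda(x,y)$, which lies in $[-\varepsilon,\varepsilon]$, so $(1-\theta)|\bar g^*(x,y)|\le5\varepsilon$.

Finally, the two coefficients in \eqref{l} are nonnegative and nondecreasing in $t$, so they are at most $\theta$ and $1-\theta$. Thus $|l^{x,y}_\lambda(t)|\le4\varepsilon+5\varepsilon$.
\end{proof}

To produce strategies to which the lemma applies, we dilute $(x_n,y_n)$ in $(\bar x,\bar y)$. For $\lambda\le\mu_n$ define
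\[
s=\frac{a_{\mu_n}}{a_\lambda}\in(0,1],\qquad
x_{n,\lambda}=(1-s)\bar x+s\,x_n,\qquad
y_{n,\lambda}=(1-s)\bar y+s\,y_n .
\]
Put also
\[
\varepsilon_n=|v_{\mu_n}|+\|g(x_n,\cdot)-g(\bar x,\cdot)\|+\|g(\cdot,y_n)-g(\cdot,\bar y)\|.
\]
Then $\varepsilon_n\to0$, because $g$ is uniformly continuous on $X\times Y$.

\begin{lem}\label{mix}
For all $\lambda\le\mu_n$, $(x_{n,\lambda},y_{n,\lambda})$ is an $\varepsilon_n$-pair of $\Gamma_\lambda$. In particular $v_\lambda\to0$ as $\lambda\to0$.
\end{lem}

\begin{proof}
Let $w=|v_{\mu_n}|$ and $H=G^*+wp^*$. We have $H(\bar x,\cdot)\ge0$ by safety, and $a_\lambda s=a_{\mu_n}$. Hence, on $Y$,
\[
a_\lambda(G^*+\varepsilon_np^*)(x_{n,\lambda},\cdot)\ge a_\lambda H(x_{n,\lambda},\cdot)\ge a_{\mu_n}H(x_n,\cdot)\ge-g(x_n,\cdot)-w,
\]
the last step being \eqref{lin} for $x_n$ in $\Gamma_{\mu_n}$. By the choice of $\varepsilon_n$,
\[
g(x_{n,\lambda},\cdot)+\varepsilon_n\ge g(x_n,\cdot)+w.
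\]
Adding the two lines gives \eqref{lin} for $x_{n,\lambda}$, with $\varepsilon=\varepsilon_n$. The argument for $y_{n,\lambda}$ is dual. It follows that $|v_\lambda|\le\varepsilon_n$ for all $\lambda\le\mu_n$.
\end{proof}

\subsection{Asymptotic properties in $\Gamma_\lambda$}

\begin{lem}\label{occ}
If $(x_\lambda,y_\lambda)\in X\times Y$ and $p^*(x_\lambda,y_\lambda)/\lambda\to\gamma\in[0,+\infty]$ as $\lambda\to0$, then $\|Q^{x_\lambda,y_\lambda}_\lambda-Q_\gamma\|\to0$. Moreover $\gamma\mapsto Q_\gamma$ is continuous on $[0,+\infty]$ for the supremum norm.
\end{lem}

\begin{proof}
We have $\lambda^{-1}\ln(1-p^*(x_\lambda,y_\lambda))\to-\gamma$, and $\lambda m_\lambda(u)\to-\ln(1-u)>0$ for $0<u<1$. So the integrand in \eqref{Q} tends pointwise to $(1-u)^\gamma$. It is bounded by $1$, hence converges in $L^1[0,1]$, and its primitives converge uniformly. The second claim follows in the same way from the continuity of $\gamma\mapsto(1-u)^\gamma$.
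\end{proof}

\begin{proposition}\label{main}
Let $\Gamma$ be an absorbing game with compact metric action sets and continuous $g,g^*,p^*$. Then $v_\lambda$ has a limit $v$, the function $t\mapsto tv$ is a LOTP, and $Q_\gamma$ is a LOTM for some $\gamma\in[0,+\infty]$. The same strategies approximate both trajectories.
\end{proposition}

\begin{proof}
Lemma \ref{mix} gives the convergence of $v_\lambda$. For fixed $n$, the number $p^*(x_{n,\lambda},y_{n,\lambda})$ is a polynomial in $s$, nonnegative on $[0,1]$, and $s/\lambda\to a_{\mu_n}>0$ as $\lambda\to0$. Hence
\[
\gamma_n=\lim_{\lambda\to0}\frac{p^*(x_{n,\lambda},y_{n,\lambda})}{\lambda}
\]
exists in $[0,+\infty]$. Let $\gamma$ be an accumulation point of $(\gamma_n)$.

Given $0<\varepsilon\le1/2$, fix $n$ with $\varepsilon_n\le\varepsilon$ and $\|Q_{\gamma_n}-Q_\gamma\|\le\varepsilon$. For every sufficiently small $\lambda$, the pair $(x,y)=(x_{n,\lambda},y_{n,\lambda})$ has the following properties:
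\begin{itemize}
\item it is an $\varepsilon$-pair by Lemma \ref{mix}, so $x$ and $y$ are $2\varepsilon$-optimal;
\item $\|Q^{x,y}_\lambda-Q_\gamma\|\le2\varepsilon$ by Lemma \ref{occ};
\item $\|l^{x,y}_\lambda\|\le9\varepsilon$ by Lemma \ref{key}, since $s\le\varepsilon$ gives $x\ge(1-\varepsilon)\bar x$ and $y\ge(1-\varepsilon)\bar y$.
\end{itemize}
As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{rem}
As in \cite[Section 3]{SV}, $Q$ records only the state $\omega_0$. Suppose that there are finitely many absorbing states $k$, reached with continuous probabilities $\rho_k(i,j)$ summing to $p^*(i,j)$. The proofs apply, since they use the continuity of $g^*$ only through that of $G^*$, and they give the whole occupation measure. Indeed, state $k$ has cumulated weight $(t-Q^{x,y}_\lambda(t))\pi_k$, where $\pi_k=\rho_k(x,y)/p^*(x,y)$, or $\pi$ is a fixed probability if $p^*(x,y)=0$. At $(x_{n,\lambda},y_{n,\lambda})$ each $\pi_k$ is a bounded rational function of $s$ for small $s>0$, so $\pi$ has a limit $\pi^n$ as $\lambda\to0$. It suffices to take an accumulation point of $(\gamma_n,\pi^n)$ in the proof above.
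\end{rem}

\begin{example}
In the Big Match
\[
\begin{array}{c|cc}
&L&R\\ \hline
T&1^*&0^*\\
B&0&1
\end{array}
\]
one has $v=1/2$, $x_n(T)=\mu_n/(1+\mu_n)$, $\bar x=B$ and $y_n=\bar y=(1/2,1/2)$. Thus $\gamma_n=a_{\mu_n}x_n(T)=(1-\mu_n)/(1+\mu_n)$ tends to $1$, and the construction yields the trajectories $t/2$ and $Q_1(t)=t-t^2/2$.
\end{example}

\subsection{Finite case}

With finitely many actions, the domination required by Lemma \ref{key} is a consequence of convergence.

\begin{proposition}\label{finite}
If $I$ and $J$ are finite, then $t\mapsto tv$ is a strong LOTP.
\end{proposition}

\begin{proof}
Otherwise there are $0<\varepsilon\le1/2$, sequences $\lambda_k\to0$ and $\delta_k\to0$, and $\delta_k$-optimal stationary strategies $x^k,y^k$ of $\Gamma_{\lambda_k}$ such that $\|l^{x^k,y^k}_{\lambda_k}\|>9\varepsilon$ for all $k\ge1$. We may assume that $(x^k,y^k)$ converges to some $(x^0,y^0)$. Each $(x^k,y^k)$ is a $(\delta_k+|v_{\lambda_k}|)$-pair and $v_{\lambda_k}\to0$, so $(x^0,y^0)$ is safe by \eqref{safe}.

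For large $k$, $(x^k,y^k)$ is an $\varepsilon$-pair, and the finitely many inequalities
\[
x^k(i)\ge(1-\varepsilon)x^0(i),\qquad y^k(j)\ge(1-\varepsilon)y^0(j)\qquad(i\in I,\ j\in J)
\]
all hold. This contradicts Lemma \ref{key}.
\end{proof}

\section{Compact action sets and domination}

Proposition \ref{finite} fails for compact action sets, as shown in \cite[Section 5]{SV}. In that example $I=J=\{0\}\cup\{1/k:k\ge1\}$ and $g=1$. If $i=j$, the game is absorbed at $-1$ with probability $j$; if $i\ne j$, it is absorbed at $0$ with probability $\sqrt j$. The limit value is $0$. For $\lambda=1/k$ the pure action $1/k$ is $\sqrt\lambda$-optimal for both players, and the resulting payoff trajectories tend to $t-t^2$.

These strategies converge weakly to the pure action $0$, and the pair $(0,0)$ is safe, but they give that action no weight. So the domination hypothesis of Lemma \ref{key} cannot be replaced by weak proximity to a safe pair. Mixing with the limit, as in Lemma \ref{mix}, is what restores it.

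\section{Concluding comments}

The estimate in Lemma \ref{key} bounds the product $\theta|g(x,y)|$ instead of either factor. Fast absorption makes the first factor small, and slow absorption forces the second to be small, so the two regimes and those in between need no separate treatment.

The argument is confined to discounted evaluations, stationary strategies and a single nonabsorbing state. It gives no uniqueness of $\gamma$, and none can be expected: in \cite[Example 14]{SV} every $Q_\gamma$ is a LOTM.

\end{document}
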